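# The Price of Keeping the Break: Tight Lateness Bounds for 2-Split Intervals with Short Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

A splitting interval requests a resource for several segments of time, separated by breaks. Selecting a maximum number, $OPT$, of disjoint splitting intervals is APX-hard. Shapira gave a bi-criteria scheme for intervals with two segments and a constant number of segment lengths. It schedules $OPT/4$ intervals, each late by at most $\epsilon$ times the optimal makespan, and it never shortens a break. We determine how far this trade-off between number and lateness can be improved.

Consider $n$ intervals, each with at most two segments of length 1 or 2, and assume $P\neq NP$. If breaks may not be shortened, then the smallest fraction of $OPT$ that a polynomial time algorithm with lateness $L$ must give up is $\Theta(1/L)$. This holds for all $L$ from 1 up to a small constant times $\sqrt n$. The lateness needed for scheduling $OPT$ intervals is $\Theta(\sqrt n)$.

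The answer depends on what may happen to a break. If breaks may be shortened, constant lateness suffices for scheduling $OPT$ intervals of the same inputs. If breaks must keep their exact length, then on inputs with three constant segment lengths a constant fraction of $OPT$ is lost even with lateness $n^{1-\eta}$, for any fixed $\eta>0$.

For any fixed number of segments of arbitrary lengths, and breaks that may not be shortened, we match the lower bounds up to logarithmic factors, measuring lateness in units of the longest segment. In this setting we also give a scheme that schedules $OPT$ intervals of an input contained in $[0,T]$, with lateness $\epsilon T$.

## List of Symbols

| | |
|---|---|
| $n$ | the number of input intervals |
| $t$ | the maximal number of segments in an interval |
| $I^i$ | the $i$th segment of the interval $I$ |
| $R$ | an upper bound on the length of a segment |
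| $\kappa$ | the number of distinct segment lengths |
| $T$ | a time by which all input segments end |
| $L$ | the allowed lateness |
| $OPT$ | the size of a maximum independent set, with no delays |

# Chapter 1. Introduction

## 1.1 Problem Statement

A *$t$-split interval* $I$ consists of at most $t$ nonempty segments $I^i=[p_i,p_i+\ell_i)$, where $p_1\ge 0$ and $p_i+\ell_i\le p_{i+1}$. The gaps between consecutive segments are its *breaks*. The input is a set of $n$ such intervals with rational endpoints. An *independent set* is a set of pairwise disjoint intervals.

A *schedule* selects some of the intervals and gives each of their segments a delay $d_i(I)\ge0$. The delayed segments must be pairwise disjoint, and the segments of each interval must stay in order. The *size* of a schedule is the number of selected intervals, and its *lateness* is the largest delay. We distinguish three kinds of schedules.

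- In a *free* schedule there is no further condition.
- In a *break-preserving* schedule, $d_1(I)\le d_2(I)\le\cdots$ for every $I$. Thus, a break may grow but may not shrink.
- In a *rigid* schedule, $d_1(I)=d_2(I)=\cdots$ for every $I$.

We ask how close to $OPT$ a polynomial time algorithm can get when it is allowed lateness $L$.

**Example 1.1.1** *Let $I=[0,2)\cup[4,5)$ and $J=[1,2)\cup[3,4)$, so that $OPT=1$. A free schedule takes both intervals by delaying only $J^1$, by 1. To make this schedule break-preserving we must also delay $J^2$ by 1, and this in turn delays $I^2$. A rigid schedule that takes both intervals has lateness at least 2.*

## 1.2 Motivation

In the multimedia application of [15], a splitting interval describes a client who pauses a program and later resumes it. A server may be able to admit more clients by serving them slightly late. If the client needs the pause for some other task, the pause cannot be cut short. Break-preserving schedules express this requirement. They are the schedules produced by the flow shop formulation in [15, Section 3.3], where a break is an operation that has to be completed. Rigid schedules correspond to delaying a request as a whole, as in [15, Chapter 5].

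Two results of [15] lie at the ends of a wide range. With no lateness the problem is APX-hard, and with lateness proportional to the whole makespan there is a $(4,\epsilon)$ bi-criteria scheme. They leave open, for instance, whether a delay of a few segment lengths suffices for scheduling $OPT$ intervals. Example 1.1.1 points at the obstacle: a break carries a delay forward in time, so delays can accumulate.

## 1.3 Related Work

**Splitting intervals** Shapira [15] proved APX-hardness for $t=2$, and gave the $(4,\epsilon)$ scheme for $t=2$ and constant $\kappa$. Bar-Yehuda et al. [4] gave a $2t$-approximation algorithm that uses no delays. Their conference paper also has a bi-criteria scheme for $t$-union graphs, in which only segments with the same index can conflict. In both schemes the lateness is a fixed fraction of the makespan. These are the closest earlier results. We know of no earlier hardness result for algorithms that may be late by many segment lengths.

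**Coupled tasks and time lags** Jobs with exact or minimum time lags have been studied mainly when all jobs must be scheduled. Orman and Potts [13], Yu et al. [17], and Ageev and Kononov [1] proved hardness results for minimizing the makespan. Kubiak [11] studied the maximum lateness. For jobs without breaks, Heeger et al. [7] proved the hardness of exact optimization when the number of tardy jobs is combined with the maximal tardiness.

**Rounding and discrepancy** Our algorithms use several known tools. Lemma 4.3 is a form of the fact that two permutations have bounded discrepancy (see [3, Section 2.3]). Lemma 5.1 follows the iterated rounding of Bohus [5], which Bansal and Kulkarni [2] used with assignment constraints. Spreading a job over many start times is the random delay idea of [12, 16]. Separating long jobs from short ones by a light middle class is standard in shop scheduling (see, e.g., [8]).

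## 1.4 Main Results

All lower bounds assume $P\ne NP$ and concern deterministic polynomial time algorithms. Our main results are for break-preserving schedules.

- There is a constant $\alpha>0$ such that, for $1\le L\le\alpha\sqrt n$, no algorithm with lateness $L$ always schedules $(1-\alpha/L)\,OPT$ intervals. This holds for $t=2$ with segment lengths 1 and 2, and for $t=3$ with unit lengths (Theorem 3.2).
- For $t=2$ and $L\ge22\kappa R$, we schedule $(1-11\kappa R/L)\,OPT$ intervals with lateness $L$. We also schedule $OPT$ intervals with lateness $O(R\sqrt{\kappa n})$ (Theorem 4.5). For lengths 1 and 2, both bounds match the lower bound to within constant factors.

The other two kinds of schedules behave differently.

- For $t=2$, a free schedule of $OPT$ intervals with lateness $(4\kappa+1)R$ can be found in polynomial time (Corollary 4.4).
- For $t=2$ and three constant segment lengths, algorithms that produce rigid schedules lose a constant fraction of $OPT$, even with lateness $n^{1-\eta}$. The fraction does not depend on the constant $\eta>0$ (Theorem 3.3).

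Finally, we give break-preserving algorithms for any fixed $t$ and arbitrary lengths.

- We schedule $(1-2\epsilon)\,OPT$ intervals with lateness $O(R\epsilon^{-1}\log\epsilon^{-1})$, and $OPT$ intervals with lateness $O(R\sqrt{n\log n})$ (Theorem 5.2).
- For any fixed $\epsilon>0$, we schedule $OPT$ intervals with lateness $\epsilon T$ (Theorem 5.3).

## 1.5 Organization of this Work

Chapter 2 defines the performance measures and the problem from which we reduce. Chapter 3 proves the lower bounds, and Chapter 4 gives the algorithms for $t=2$. Chapter 5 treats general $t$ and arbitrary lengths. Chapter 6 lists open problems.

# Chapter 2. Preliminaries

## 2.1 Performance Measures

**Definition 2.1** *An algorithm has* lateness $L$ *and* loss $\delta$ *on a class of inputs if, on every input of the class, it returns a schedule of lateness at most $L$ and size at least $(1-\delta)\,OPT$.*

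In the lower bounds $L=L(n)$ is a positive integer, computable in time polynomial in $n$. Conditions on $L(n)$ are required only for large $n$, so constant values are included.

As in the scheme of [15], the benchmark $OPT$ uses no delays. Our lower bounds therefore also hold against a benchmark that may use the same delays as the algorithm. The upper bounds are claimed only against $OPT$.

## 2.2 Bounded 3-Dimensional Matching

An instance of *3-dimensional matching* (3DM) consists of three disjoint sets $U_1,U_2,U_3$, each of $q$ elements, and $m$ triples from $U_1\times U_2\times U_3$. A *matching* is a set of pairwise disjoint triples. We use the following theorem of Petrank [14], which strengthens a result of Kann [9].

**Theorem 2.1 ([14])** *There are constants $B\in\mathbb N$ and $\gamma\in(0,1)$ for which the following is NP-hard. Given an instance of 3DM in which every element lies in at most $B$ triples, distinguish between the case where there is a matching of size $q$, and the case where every matching has size at most $(1-\gamma)q$.*

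We call these two kinds of instances *perfect* and *deficient*. We take $\gamma$ rational. We may assume that every element lies in some triple, since otherwise the instance is not perfect. Note that $m\le Bq$, and that a disjoint union of copies of a perfect (deficient) instance is perfect (deficient).

The next lemma lets the lateness grow with the input.

**Lemma 2.2** *Fix a kind of schedules, and let $f,g$ be positive polynomial time computable functions. Suppose that, given a 3DM instance as above and an integer $L\ge1$, we can construct in time polynomial in $q\,g(L)$ a number $k$ and at most $q\,g(L)$ intervals, such that:*

*(i) if the instance is perfect, then $OPT\ge k$;*

*(ii) if it is deficient, then every schedule of lateness at most $L$ has size at most $k-q f(L)+L$.*

*Let $L=L(n)$ satisfy $g(L)\le n^{1-\eta}$ for a constant $\eta>0$, and $4L\,g(L)\le n f(L)$. Then, unless $P=NP$, no polynomial time algorithm has lateness $L$ and loss smaller than $f(L)/(4g(L))$. This holds on the constructed inputs, padded with isolated unit intervals.*

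**Proof:** Take an instance with sets of size $q_0$. Choose a sufficiently large $n$, polynomial in $q_0$, with $n^\eta\ge q_0$. Write $f,g$ for the values at $L=L(n)$. The union of $\lfloor n/(q_0g)\rfloor\ge1$ disjoint copies of the instance has $n/(2g)\le q\le n/g$.

Apply the construction to this union. Add $n'$ disjoint unit intervals to the right of all others, so that there are exactly $n$ intervals. In the deficient case, every schedule of lateness at most $L$ has size at most
$$k+n'-\frac{nf}{2g}+L\;\le\; k+n'-\frac{nf}{4g}.$$
In the perfect case, an algorithm with loss $\delta<f/(4g)$ returns at least $OPT-\delta n>k+n'-nf/(4g)$ intervals. Hence it distinguishes between the two cases. ∎

# Chapter 3. Hardness Results

## 3.1 Guarded Containers

An algorithm that may be late can overfill one part of the line and make up for it by underfilling another. We now give a construction in which this exchange is costly.

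A *container system* consists of $h$ *containers* and a set of *items*. Container $r$ is a segment of the line whose length $c_r$ is a positive integer, called its *capacity*. An item is a splitting interval of total length 3. Each of its segments has integer length and lies inside a container.

Given $L$, we place the containers as follows. Let $s_1=0$ and $s_{r+1}=s_r+2L+c_r$. Container $r$ is $[s_r+L,\;s_r+L+c_r)$. Around it we add $L$ intervals, called its *guards*:
$$[s_r+j,\;s_r+j+1)\;\cup\;[s_r+L+c_r+j,\;s_r+L+c_r+j+1),\qquad 0\le j<L .$$

```
s_r              s_r+L                                s_{r+1}
 | 1 | 2 | ... | L |    container r    | 1 | 2 | ... | L |
   first segments                        second segments
```
*Figure 3.1: A container and its $L$ guards.*

Let $k=hL+\frac13\sum_r c_r$. If some set of items tiles all the containers, then together with the guards it forms an independent set of size $k$.

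Given a schedule, let $y_r$ be the total length of the selected segments whose *undelayed* position is in container $r$. We say that the container is *exact* if $y_r=c_r$.

**Lemma 3.1** *If a break-preserving schedule of lateness at most $L$ has $\beta$ containers that are not exact, then its size is at most $k-\beta/6+L/2$.*

**Proof:** Let $\tau$ be a point that is not interior to any input segment. Consider the selected segments whose undelayed position is in $[0,\tau)$. Let the *backlog* $Q(\tau)$ be the total length that they occupy in $[\tau,\infty)$ after being delayed. These parts are disjoint and lie in $[\tau,\tau+L)$, so $0\le Q(\tau)\le L$.

Let $\tau<\tau'$ be two such points, and let $w$ be the total length of the selected segments whose undelayed position is in $[\tau,\tau')$. The segments whose undelayed position is in $[0,\tau')$ occupy length $Q(\tau)+w$ in $[\tau,\infty)$. At most $\tau'-\tau$ of it lies before $\tau'$. Hence
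$$Q(\tau')\ge Q(\tau)+w-(\tau'-\tau).$$
Let $z_r$ be the number of guards of container $r$ that are not selected. Applying this inequality twice, we get
$$Q(s_r+L)\ge Q(s_r)-z_r,\tag{3.1}$$
$$Q(s_{r+1})\ge Q(s_r+L)+(y_r-c_r)-z_r.\tag{3.2}$$

Next, we claim that
$$Q(s_{r+1})\ge Q(s_r+L).\tag{3.3}$$
A segment whose undelayed position ends by $s_r$ is completed by $s_r+L$. Thus, only first segments of the guards of container $r$ contribute to $Q(s_r+L)$. The second segment of such a guard has the same undelayed position relative to $s_{r+1}$ as its first segment has relative to $s_r+L$. Its delay is at least as large, since the schedule is break-preserving. It therefore contributes to $Q(s_{r+1})$ at least as much as the first segment contributes to $Q(s_r+L)$. This proves (3.3).

We combine (3.1) with (3.2) if $y_r>c_r$, and with (3.3) otherwise. In both cases,
$$Q(s_{r+1})-Q(s_r)\ge \max\{y_r-c_r,0\}-2z_r .$$
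Let $Z=\sum_r z_r$, $E^+=\sum_r\max\{y_r-c_r,0\}$ and $E^-=\sum_r\max\{c_r-y_r,0\}$. Summing over $r$ gives $E^+-2Z\le L$.

Every item has total length 3, so the size of the schedule is
$$hL-Z+\frac13\sum_r y_r\;=\;k-Z+\frac{E^+-E^-}{3}\;\le\;k-\frac{E^+}{6}-\frac{E^-}{3}+\frac L2 .$$
Finally, $E^++E^-\ge\beta$, since all $y_r$ and $c_r$ are integers. ∎

Inequality (3.3) says that an underfilled container cannot absorb backlog. Backlog can be removed only by rejecting guards. This does not pay, because a guard is shorter than an item.

## 3.2 Break-Preserving Schedules

**Theorem 3.2** *There is a constant $\alpha>0$ such that the following holds for every $L=L(n)$ with $1\le L\le\alpha\sqrt n$. Unless $P=NP$, no polynomial time algorithm finds break-preserving schedules with lateness $L$ and loss $\alpha/L$. This holds*

*(a) for 2-split intervals with segment lengths in $\{1,2\}$, and*

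*(b) for 3-split intervals with segments of length 1.*

**Proof:** (a) Given a 3DM instance, we construct a container system. Each element $u$ has a container $C_u$ of capacity 2. Each triple $e=(u_1,u_2,u_3)$ has a container $A_e$ of capacity 2, a container $A'_e$ of capacity 1, and four items:

| item | segment of length 2 | segment of length 1 |
|---|---|---|
| $J_{e,0}$ | $A_e$ | $A'_e$ |
| $J_{e,1}$ | $C_{u_1}$ | left half of $A_e$ |
| $J_{e,2}$ | $C_{u_2}$ | right half of $A_e$ |
| $J_{e,3}$ | $C_{u_3}$ | $A'_e$ |

We place the containers in any order and add their guards. There are $h=2m+3q$ containers, and $hL+4m\le(6B+3)qL$ intervals.

Suppose that there is a matching of size $q$. Take $J_{e,1},J_{e,2},J_{e,3}$ for each triple $e$ in the matching, and $J_{e,0}$ for every other triple. These items tile the containers, so $OPT\ge k$.

Now suppose that the instance is deficient. Consider a break-preserving schedule of lateness at most $L$, with $\beta$ containers that are not exact. Call a triple $e$ *clean* if all five of $A_e,A'_e,C_{u_1},C_{u_2},C_{u_3}$ are exact. For a clean triple, exactness of $A_e$ and $A'_e$ implies that the selected items of $e$ are either $J_{e,0}$ alone, or precisely $J_{e,1},J_{e,2},J_{e,3}$. Let $M$ be the set of clean triples of the second type. An exact container $C_u$ holds just one selected segment, so $M$ is a matching.

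Each container is relevant to at most $B$ triples, so at most $B\beta$ triples are not clean. Hence at least $q-B\beta$ elements $u\in U_1$ lie only in clean triples. For each such $u$ the container $C_u$ is exact, and the triple whose item is selected in it belongs to $M$. Therefore $q-B\beta\le|M|\le(1-\gamma)q$, that is, $\beta\ge\gamma q/B$. By Lemma 3.1, the size of the schedule is at most $k-\gamma q/(6B)+L$.

We apply Lemma 2.2 with
$$f=\frac{\gamma}{6B},\qquad g=(6B+3)L,\qquad \alpha=\frac{\gamma}{25B(6B+3)} .$$
If $L\le\alpha\sqrt n$, then $g\le\sqrt n$ and $4Lg\le nf$. Since $\alpha/L<f/(4g)$, part (a) follows.

(b) Take one container of capacity 1 for each element. For each triple take one item, whose three segments are the containers of its elements. A matching of size $q$ tiles the containers. Call a triple clean if its three containers are exact. By the same count as above, the selected clean triples form a matching of size at least $q-B\beta$. The rest of the proof is unchanged. ∎

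In particular, no polynomial time algorithm always finds a break-preserving schedule of $OPT$ intervals with lateness $\lfloor\alpha\sqrt n\rfloor$, unless $P=NP$.

## 3.3 Rigid Schedules

In the above reduction most intervals are guards, and this is why the loss decreases with $L$. For rigid schedules we can do without guards.

**Theorem 3.3** *There are a constant $\alpha'>0$ and an integer constant $F$ such that the following holds for every fixed $\eta>0$ and every $L=L(n)$ with $1\le L\le n^{1-\eta}$. Unless $P=NP$, no polynomial time algorithm finds rigid schedules with lateness $L$ and loss $\alpha'$, even for 2-split intervals with segment lengths in $\{1,3,F\}$.*

**Proof:** Let $F$ be a multiple of 3 with $F\ge6+24B/\gamma$, and let $N=F\lceil16/\gamma\rceil L$. We give each element and each triple its own *track*, which is a window of length $N+L$. The tracks are disjoint. Positions in a track are given by their *offset* from its left end.

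Each triple $e=(u_1,u_2,u_3)$ has intervals of two types.

- For $0\le j<N/F$, a *filler* consists of the single segment $[jF,(j+1)F)$ in the track of $e$.
- For $i\in\{1,2,3\}$ and $0\le j<N/3$, a *link* consists of $[3j,3j+3)$ in the track of $u_i$, and $[3j+i-1,3j+i)$ in the track of $e$.

There are at most $2BqN$ intervals. With lateness at most $L$, no segment leaves its track.

Suppose that there is a matching of size $q$. Take all links of its triples, and all fillers of the other triples. This is an independent set of size
$$k=N\Big(q+\frac{m-q}{F}\Big).$$

Now suppose that the instance is deficient, and consider a rigid schedule of lateness at most $L$. From here on, all positions are taken after the delays. For a triple $e$ and an offset $\tau\in[0,N+L)$, let $\nu_e(\tau)\in\{0,1,2,3\}$ be the number of element tracks in which a selected link of $e$ covers offset $\tau$. Let $\chi_e(\tau)=1$ if some selected filler of $e$ covers all of $(\tau-3,\tau+3)$, and let $\chi_e(\tau)=0$ otherwise. A link contributes 3 to $\int\nu_e$, and a filler contributes $F-6$ to $\int\chi_e$. The size of the schedule is therefore $\int_0^{N+L}\Phi(\tau)\,d\tau$, where
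$$\Phi(\tau)=\sum_e\Big(\frac{\nu_e(\tau)}3+\frac{\chi_e(\tau)}{F-6}\Big).$$

Fix $\tau$. Since the schedule is rigid, the offsets covered by the short segment of a link are among those covered by its long segment. Hence, if $\nu_e(\tau)>0$, then the track of $e$ contains a link segment within $(\tau-3,\tau+3)$, and so $\chi_e(\tau)=0$.

Let $s$ be the number of triples with $\nu_e(\tau)>0$, and let $\nu=\sum_e\nu_e(\tau)$. In each element track at most one segment covers offset $\tau$. Thus $\nu\le3q$, and the triples with $\nu_e(\tau)=3$ form a matching. It follows that $\nu\le2s+(1-\gamma)q$, and
$$\Phi(\tau)\le\frac\nu3+\frac{m-s}{F-6}\le\frac\nu3+\frac{m-\frac12\big(\nu-(1-\gamma)q\big)}{F-6}.$$
The right-hand side increases with $\nu$. Substituting $\nu=3q$, and using $m\le Bq$ and $F-6\ge24B/\gamma$, we get
$$\Phi(\tau)\le q+\frac{m-q-\gamma q/2}{F-6}\le q+\frac{m-q-\gamma q/4}{F}=\frac kN-\frac{\gamma q}{4F}.$$
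Since $k/N\le2q$, the size of the schedule is at most
$$k+2qL-\frac{\gamma qN}{4F}\le k-2qL.$$

We apply Lemma 2.2 with $f=2L$ and $g=2BN$. Here $g=O(L)$, so for large $n$ we have $g\le n^{1-\eta/2}$ and $4Lg\le nf$. The ratio $f/(4g)$ is an absolute constant, and we take $\alpha'$ to be half of it. ∎

# Chapter 4. Algorithms for Two Segments

In this chapter and in Section 5.1 we scale time so that $R=1$. The factor $R$ is restored in the statements of the theorems and of the corollary.

## 4.1 Fractional Solutions

This section applies to any $t$. Let $x^*$ be an optimal solution of the linear program
$$\max\sum_I x_I\qquad\text{subject to}\qquad \sum_{I\ni\tau}x_I\le1\ \text{ for every point }\tau,\qquad x\ge0,$$
which is also used in [4]. It suffices to impose the constraints at the left endpoints of the segments. Writing $|x|=\sum_Ix_I$, we have $|x^*|\ge OPT$.

A *window* is a closed range $W=[a,b]$, and $|W|=b-a$. Let $\mathrm{load}^i_x(W)$ be the sum of $x_I|I^i|$ over the intervals whose $i$th segment starts in $W$, and let $\mathrm{load}_x=\sum_i\mathrm{load}^i_x$. We identify a set of intervals with its incidence vector.

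**Definition 4.1** *A vector $x\in[0,1]^n$ is* $\epsilon$-light *if $\mathrm{load}_x(W)\le(1-\epsilon)|W|+1$ for every window $W$.*

Let $\Lambda=2+\min\{tn,\,T/R\}$. There are two ways to make $x^*$ light: we can give up a part of it, or we can stretch time.

**Lemma 4.1** *The vector $x^*$ is $0$-light, and its total load is at most $\Lambda$. For $0<\epsilon\le1/2$:*

*(a) The vector $(1-\epsilon)x^*$ is $\epsilon$-light.*

*(b) In polynomial time we can move the input segments to the right, each by at most $2\epsilon\Lambda$, so that no break shrinks and $x^*$ is $\epsilon$-light for the new input.*

**Proof:** Let $\mu(p)=\sum_Ix^*_I\,|I\cap[0,p)|$. This function is nondecreasing and bounded by $\Lambda$, and $\mu(p')-\mu(p)\le p'-p$ for $p\le p'$. A segment that starts in $[p,p']$ is contained in $[p,p'+1)$, so
$$\mathrm{load}_{x^*}([p,p'])\le\mu(p')-\mu(p)+1.\tag{4.1}$$
This gives the first sentence of the lemma, and part (a).

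For (b), move each segment that starts at $p$ by $2\epsilon\mu(p)$. No break shrinks, since $\mu$ is nondecreasing. Consider the segments that now start in a window $W$, and let $p\le p'$ be the smallest and largest of their original start times. Then
$$|W|\ge p'-p+2\epsilon\big(\mu(p')-\mu(p)\big)\ge(1+2\epsilon)\big(\mu(p')-\mu(p)\big).$$
By (4.1), their load is at most $|W|/(1+2\epsilon)+1\le(1-\epsilon)|W|+1$. ∎

The *FIFO rule* releases each segment at its start time, and runs the segments in order of release, each as early as possible.

**Lemma 4.2** *If a set $S$ satisfies $\mathrm{load}_S(W)\le|W|+\Delta$ for every window $W$, then the FIFO rule delays each segment of $S$ by at most $\Delta$.*

**Proof:** Consider a segment released at time $b$, and let $a$ be the beginning of the busy period in which it runs. Every segment that runs from time $a$ until it completes was released in $[a,b]$. Hence it completes by $a+(b-a+\Delta)$. ∎

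## 4.2 The Round-and-Prioritize Algorithm

Assume now that $t=2$. A family of sets is *laminar* if any two of its members are disjoint or nested. We use the theorem of Edmonds [6] that the incidence matrix of the union of two laminar families is totally unimodular.

**Lemma 4.3** *Given $x\in[0,1]^n$, we can find in polynomial time a set $S$ with $|S|\ge|x|$, such that $\mathrm{load}^i_S(W)\le\mathrm{load}^i_x(W)+2\kappa$ for $i=1,2$ and every window $W$.*

**Proof:** For each $i$ and each length $\ell$, list the intervals whose $i$th segment has length $\ell$, in order of the start time of this segment. For a fixed $i$, the prefixes of these lists form a laminar family. Consider the polytope of all $y\in[0,1]^n$ that satisfy
$$\Big\lfloor\sum_{I\in A}x_I\Big\rfloor\le\sum_{I\in A}y_I\le\Big\lceil\sum_{I\in A}x_I\Big\rceil\qquad\text{for every prefix }A.$$
It contains $x$, and by total unimodularity its vertices are integral (see, e.g., [10]). Let $S$ be a vertex that maximizes $|y|$.

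In each list, the intervals whose segment starts in $W$ form the difference of two prefixes. So each of the at most $\kappa$ lists for index $i$ adds at most 2 to the load. ∎

**Corollary 4.4** *For $t=2$, a free schedule of size at least $OPT$ and lateness at most $(4\kappa+1)R$ can be found in polynomial time.*

**Proof:** Apply Lemma 4.3 to $x^*$, and then Lemma 4.2. The FIFO rule keeps the two segments of each interval in order. ∎

The FIFO rule may shorten a break. The next algorithm avoids this by holding back the second segments.

> **Round-and-Prioritize (RP):**
> Round the given vector $x$ to a set $S$, using Lemma 4.3. Let $\Delta=2\kappa+2$.
> Release each first segment of $S$ at its start time.
> Release each second segment of $S$ at its start time plus $\Delta$.
> Whenever the resource is free and some released segment is waiting:
> &emsp;If a first segment is waiting, run the one released earliest.
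> &emsp;Otherwise, run any waiting second segment.

**Theorem 4.5** *For $t=2$, each of the following break-preserving schedules can be found in polynomial time:*

*(a) for any $L\ge22\kappa R$, a schedule of size at least $(1-11\kappa R/L)\,OPT$ and lateness at most $L$;*

*(b) a schedule of size at least $OPT$ and lateness $O(R\sqrt{\kappa n})$.*

The proof uses the next lemma.

**Lemma 4.6** *If $x$ is $\epsilon$-light and $0<\epsilon\le1/2$, then RP returns a break-preserving schedule of size at least $|x|$ and lateness at most $11\kappa/\epsilon$.*

**Proof:** Let $\sigma$ be a first segment, released at time $b$. Take the maximal sequence of first segments that run back to back and end with $\sigma$, and let $a$ be the time at which it begins. Just before $a$, the resource was either idle, or running a second segment that was started when no first segment was waiting. So the segments in the sequence were released no earlier than $a-1$. They were also released no later than $b$. Hence $\sigma$ completes by
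$$a+\mathrm{load}^1_S([a-1,b])\le a+(b-a+1)+1+2\kappa=b+\Delta.$$
Thus, every first segment has delay at most $\Delta$, while every second segment has delay at least $\Delta$. The schedule is therefore break-preserving.

Now let $[a,b)$ be a maximal busy period. The segments that run in it were released in it, so their undelayed start times lie in $[a-\Delta,b]$. Hence
$$b-a\le(1-\epsilon)(b-a+\Delta)+1+4\kappa,$$
and $b-a\le(6\kappa+3)/\epsilon$. Every delay is therefore at most $\Delta+(6\kappa+3)/\epsilon\le11\kappa/\epsilon$. ∎

**Proof of Theorem 4.5:** For (a), run RP on $(1-\epsilon)x^*$ with $\epsilon=11\kappa/L$.

For (b), move the segments as in Lemma 4.1(b), and run RP on $x^*$. Neither step shortens a break. The total lateness is at most $2\epsilon(2n+2)+11\kappa/\epsilon$. Since $\kappa\le2n$, we can choose $\epsilon\le1/2$ of order $\sqrt{\kappa/n}$. ∎

# Chapter 5. Extension to General $t$ and Arbitrary Lengths

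## 5.1 The Smoothing Algorithm

We first replace Lemma 4.3 by a rounding procedure that does not depend on the number of lengths.

**Lemma 5.1** *Let a set of $t$-split intervals, with segments of length at most 1, be partitioned into classes. Let $y\ge0$ have sum at most 1 on each class, and let $\lambda$ be its total load. For any integer $j\ge0$ we can find, in time polynomial in $j$ and the input size, a set $S$ with at most one member of each class, such that*
$$|S|\ge|y|-\frac{2(\lambda+1)}{2^j},\qquad \mathrm{load}_S(W)\le\mathrm{load}_y(W)+4+8tj\ \text{ for every window }W.$$

**Proof:** Consider a polytope defined by nonnegativity, the class constraints, and $r$ further equations. We claim that a vertex has at most $2r$ fractional coordinates. Its number of positive coordinates is at most $r$ plus the number of tight classes. A tight class contains either one coordinate equal to 1, or at least two fractional coordinates. So the number $\phi$ of fractional coordinates satisfies $\phi\le r+\phi/2$, as claimed.

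We perform rounds $0,1,\ldots,j$. In each round we sort some of the segments by start time, and cut the list into consecutive *blocks*. We then replace $y$ by a vertex that maximizes $|y|$, subject to nonnegativity, the class constraints, and the requirement that the load of every block is unchanged. Thus $|y|$ never decreases.

In round 0 we list all segments, and close a block as soon as its load reaches 1. Including the last block, there are at most $\lambda+1$ blocks, each of load less than 2. The segments that start in a window form whole blocks and parts of at most two more, so its load grows by at most 4. At most $2(\lambda+1)$ coordinates remain fractional.

In each later round we freeze the integral coordinates. If $\phi$ coordinates are fractional, we list their segments and form blocks of exactly $4t$ segments, leaving a remainder of fewer than $4t$. There are at most $\phi/4$ blocks, so at most $\phi/2$ coordinates remain fractional. Apart from whole blocks, at most $8t$ listed segments start in any window. Its load therefore grows by at most $8t$.

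Finally, let $S$ consist of the coordinates that equal 1. The entries of the constraint matrices are zeros, ones and sums of input lengths, so the encoding length of $y$ grows by only a polynomial additive term in each round. ∎

> **Smoothing Algorithm (SA):**
> The input is an $\epsilon$-light vector $x$ and an integer $j\ge1$.
> Let $\Delta=6+8tj$ and $K=\lceil t\Delta/\epsilon\rceil$.
> For each interval $I$, form a class of $K$ copies, numbered $v=0,\ldots,K-1$.
> &emsp;In copy $v$, move the $i$th segment to the right by $v+(i-1)\Delta$.
> &emsp;Give each copy the value $x_I/K$.
> Round the resulting vector $y$ to a set $S$, using Lemma 5.1.
> Schedule $S$ by the FIFO rule.

**Theorem 5.2** *Fix $t$. For arbitrary segment lengths, the following break-preserving schedules can be found:*

*(a) for $0<\epsilon\le1/2$, a schedule of size at least $(1-2\epsilon)\,OPT$ and lateness $O(R\epsilon^{-1}\log\epsilon^{-1})$, in time polynomial in the input size and $1/\epsilon$;*

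*(b) a schedule of size at least $OPT$ and lateness $O(R\sqrt{\Lambda\log\Lambda})$, in polynomial time, where $\Lambda=2+\min\{tn,T/R\}$.*

**Proof:** We first analyze SA. For each $i$, the shifts $v+(i-1)\Delta$ are distinct integers in $[0,K+t\Delta)$. Hence
$$\mathrm{load}_y(W)\le\frac1K\sum_{v=0}^{K+t\Delta-1}\mathrm{load}_x(W-v)\le(1+\epsilon)\big((1-\epsilon)|W|+1\big)\le|W|+2.$$
By Lemma 5.1, $\mathrm{load}_S(W)\le|W|+\Delta$. By Lemma 4.2, if copy $v$ of $I$ is selected, then
$$v+(i-1)\Delta\le d_i(I)\le v+i\Delta .$$
So the schedule is break-preserving, and its lateness is at most $K+t\Delta=O(j/\epsilon)$. Also, $|y|=|x|$, and $y$ has the same total load $\lambda$ as $x$.

For (a), take $x=(1-\epsilon)x^*$ and $j=\lceil\log_2(6t/\epsilon)\rceil$. We have $\lambda\le t|x|$ and $|x|\ge1/2$, so $2(\lambda+1)\le6t|x|$. Therefore $|S|\ge(1-\epsilon)|x|\ge(1-2\epsilon)\,OPT$.

For (b), move the segments as in Lemma 4.1(b). Take $x=x^*$, and the least $j$ with $2^j>2(\Lambda+1)$. Then $|S|>OPT-1$, so $|S|\ge OPT$. The total lateness is $2\epsilon\Lambda+O(\epsilon^{-1}\log\Lambda)$, and we choose $\epsilon\le1/2$ of order $\sqrt{(\log\Lambda)/\Lambda}$. ∎

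## 5.2 A $(1,\epsilon)$ Bi-criteria Approximation Scheme

Theorem 5.2(b) gives lateness $\epsilon T$ when all segments are short compared with $T$. We handle the remaining intervals by enumeration.

**Theorem 5.3** *Fix $t$ and $\epsilon>0$. Given $t$-split intervals contained in $[0,T]$, with arbitrary segment lengths, we can find in polynomial time a break-preserving schedule of size at least $OPT$ and lateness at most $\epsilon T$.*

**Proof:** Scale time so that $T=1$. Define the *width* of an interval as the length of its longest segment. If all widths are at most $\rho\le1/2$, then Theorem 5.2(b) gives lateness $O(\sqrt{\rho\log(1/\rho)})$. Choose a rational $0<\rho_0\le\min\{\epsilon,1/2\}$ such that this is at most $\rho^{1/3}$ for all $\rho\le\rho_0$. Let $\rho_{j+1}=\rho_j^6$.

We enumerate all $0\le j<\lceil1/\epsilon\rceil$, and all independent sets $G$ with the following two properties: every member has width greater than $\rho_{j+1}$, and the widths that are at most $\rho_j$ sum to at most $\epsilon$. Since $|G|<1/\rho_{j+1}$, there are polynomially many choices.

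The widths in a maximum independent set sum to at most 1. Hence, for some $j$, its members of width greater than $\rho_{j+1}$ form one of the enumerated sets.

For each choice, let $\rho=\rho_{j+1}$ and $D=\rho^{1/3}=\rho_j^2$. Call an interval *short* if it has width at most $\rho$ and is disjoint from all members of $G$. Schedule the short intervals by Theorem 5.2(b), with lateness at most $D$. Add the intervals of $G$, with every segment delayed by $D$. For the choice identified above, this selects at least $OPT$ intervals.

It remains to remove overlaps between $G$ and the short intervals. List all selected segments by their current start times. For each segment $\sigma$ of $G$, with undelayed position $[p,p+\ell)$, do the following. Push $\sigma$ and all later segments in the list by $\rho$. Then push the segments after $\sigma$ by a further $\min\{\ell,D\}$.

The total push is nondecreasing along the list, so it shortens no break and creates no new overlap. A short segment listed before $\sigma$ ended by $p+D+\rho$, so the first push separates it from $\sigma$. A short segment listed after $\sigma$ started at $p+D$ or later. Its undelayed start is thus at least $p$, and by disjointness at least $p+\ell$. So it started at $p+\max\{\ell,D\}$ or later, and the second push separates it from $\sigma$.

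A member of $G$ of width $w$ causes a total push of at most $2t\min\{w,D\}$. Fewer than $1/\rho_j$ members have width greater than $\rho_j$. The lateness is therefore at most
$$D+2t\Big(\epsilon+\frac D{\rho_j}\Big)\le(4t+1)\epsilon .$$
We return the largest of the schedules found. Replacing $\epsilon$ by $\epsilon/(4t+1)$ completes the proof. ∎

The scheme of [15] measures lateness against the makespan of an optimal solution. If that makespan is supplied, we get the same bound by first discarding the intervals that end later.

# Chapter 6. Summary and Open Problems

For 2-split intervals whose lengths come from a fixed finite set, the three kinds of schedules give three different answers. The lower bounds in the table assume $P\ne NP$, and that the set contains the lengths used in Theorem 3.2(a) or Theorem 3.3, respectively.

| A break may | Best loss with lateness $L$ | Lateness needed for $OPT$ intervals |
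|---|---|---|
| shrink or grow | $0$, once $L$ exceeds a constant | $O(1)$ |
| only grow | $\Theta(1/L)$, for $1\le L\le\alpha\sqrt n$ | $\Theta(\sqrt n)$ |
| not change | $\Theta(1)$, for $1\le L\le n^{1-\eta}$ | more than $n^{1-\eta}$, for every fixed $\eta>0$ |

**Equal Lengths** Theorem 3.2 uses either two lengths or three segments, because Lemma 3.1 needs items that are longer than guards. We do not know whether the theorem holds for 2-split intervals with segments of equal length.

**General $t$** For $t\ge3$, or for an unbounded number of lengths, a logarithmic gap remains for break-preserving schedules. With lateness measured in units of $R$, the best loss lies between $\Omega(1/L)$ and $O((\log L)/L)$, for $L$ up to a small constant times $\sqrt n$. The lateness needed for $OPT$ intervals lies between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$.

**Rigid Schedules** Theorem 3.3 does not reach lateness $\epsilon T$ for a constant $\epsilon$. We do not know whether a rigid schedule of $(1-\epsilon)\,OPT$ intervals with this lateness can be found in polynomial time.
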